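# LOCAL MAXIMA OF THE MUTUAL INFORMATION AND GRADIENT ASCENT TOWARDS THE JEFFREYS PRIOR, A COMPARISON OF POWER DIVERGENCES

Claude

*Autonomous unpublished manuscript*

**Résumé.** On peut chercher un prior de référence en déplaçant $N$ particules de façon à augmenter l'information mutuelle entre le paramètre et $k$ observations. Ce problème n'est pas concave. Pour un modèle régulier sur un cube ou un tore de dimension $d$, avec $N\gg k^{d/2}$ et $\log N\ll k^{1/4}$, nous montrons que tout maximum local de l'information de Shannon (de rayon $\gg1/k$ sur le cube) est proche du prior de Jeffreys. Une montée de gradient en temps continu, avec un bruit faible et bien réglé, suit la diffusion de Langevin de ce prior depuis toute initialisation. Pour chaque autre divergence puissance d'exposant dans $(-1,1)$, nous construisons des configurations sous-optimales, ou ne convergeant pas vers ce prior, qu'aucun petit déplacement d'une coordonnée n'améliore.

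**Mots-clés.** Prior de référence, prior de Jeffreys, information mutuelle, maxima locaux, montée de gradient

**Abstract.** A reference prior can be sought by moving $N$ particles so as to increase the mutual information between the parameter and $k$ observations. This problem is not concave. We consider smooth identifiable models on a cube or a torus of dimension $d$, with $N\gg k^{d/2}$ and $\log N\ll k^{1/4}$. We prove that every local maximum of Shannon's information is close to the Jeffreys prior, provided on the cube that its radius is $\gg1/k$. When these conditions hold with polylogarithmic margins, its information is also close to the global maximum. Continuous-time gradient ascent with a small, suitably tuned noise follows the Langevin diffusion of the Jeffreys prior from any initialization. The result on local maxima fails for every other power divergence of exponent $\beta\in(-1,1)$. For $0<\beta<1$, which includes Hellinger, there is a one-dimensional model whose local maxima can converge to any smooth prior near the Jeffreys prior. For $-1<\beta<0$ and in high dimension, configurations that no small move of one coordinate improves can carry an arbitrarily small fraction of the available information.

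**Keywords.** Reference prior, Jeffreys prior, mutual information, local maxima, gradient ascent

## 1 Introduction

Following Bernardo (1979) and Berger et al. (2009), a reference prior is one from which a large sample is expected to teach the most. In regular models, Clarke and Barron (1994) showed that the Jeffreys prior asymptotically attains the maximal mutual information. Scholl (1998) deduced that the global maximizers converge to it.

Other divergences lead to the same answer among fixed smooth priors (Liu et al., 2014). Van Biesbroeck et al. (2023) read these criteria as sensitivity indices in the sense of Da Veiga (2015), and obtained the Jeffreys prior for power divergences of exponent $\beta\in(-1,0)$. Van Biesbroeck (2023) treated $\beta\in(0,1)$. The former paper also suggested a computational reason to choose among the criteria: a suitable divergence might improve the convergence of iterative maximization. The existing theorems cannot settle this question, because an ascent method finds at best a *local* maximum, and its iterates are not fixed smooth priors.

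We study the question for priors represented by equally weighted particles. For Shannon's information in a regular model, with enough particles and a mild condition at the boundary, Scholl's theorem extends to all local maxima, and slightly noisy gradient ascent converges from every starting point. For every other power divergence with $|\beta|<1$, the extension to local maxima fails in some regular model. The main tool is a differentiated form of the Clarke–Barron formula that holds uniformly over all priors, including discrete ones.

Section 2 fixes the notations and Section 3 reviews the existing methods. Section 4 defines local maxima and the ascent, and Section 5 states three theorems. They are proved in Sections 6 to 8, with lemmas collected in Section 9. Section 10 lists what remains open.

## 2 Bayesian framework and notations

The parameter space $\Theta$ is the cube $[0,1]^d$ or the torus $(\mathbb R/2\pi\mathbb Z)^d$. On the torus, $\theta-\theta'$ denotes a shortest representative. Given $T=\theta$, the observations $Y_1,Y_2,\dots$ are i.i.d. with density $\ell_\theta$ with respect to a measure $\mu$, which we omit from integrals. We write $s_\theta=\nabla\log\ell_\theta$ for the score, $\mathcal I(\theta)$ for the Fisher information, and $J\propto|\mathcal I|^{1/2}$ for the Jeffreys prior.

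Let $\ell_k(\mathbf y|\theta)$ be the likelihood of $k$ observations and $p_{\mathbf Y}$ their marginal density under a prior $\pi$. For $|\beta|<1$ we set
$$I_\beta(\pi|k)=\iint f_\beta\Big(\frac{p_{\mathbf Y}}{\ell_k}\Big)\ell_k\,d\mathbf y\,d\pi(\theta),\qquad f_\beta(x)=\frac{1-x^\beta}{\beta},\qquad f_0=-\log .$$
The case $\beta=1/2$ is the Hellinger criterion. The case $\beta=0$ is Shannon's information,
$$I(\pi|k)=\int g_\pi\,d\pi,\qquad g_\pi(\theta)=KL(\mathbb P_{\mathbf Y|\theta}\,\|\,\mathbb P_{\mathbf Y}).$$

The norm $\|\cdot\|_0$ is the uniform norm. For an integer $j\ge0$ and $0<\gamma\le1$, $\|\cdot\|_{j+\gamma}$ is the norm of $C^{j,\gamma}$, so that $\|\cdot\|_1$ is the Lipschitz norm. We write $A:B=\operatorname{tr}(AB)$, and $W_1$ is the Wasserstein distance.

Finally, $P_t$ is the semigroup of the Langevin diffusion with generator
$$\mathcal L=\Delta+\nabla\log J\cdot\nabla,$$
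normally reflected when $\Theta$ is the cube. Its invariant law is $J$.

## 3 Iterative computation of reference priors, a brief review

Shannon's information is concave under mixtures of priors. The algorithm of Blahut (1972) and Arimoto (1972), adapted to reference priors by Lafferty and Wasserman (2001), exploits this by reweighting points.

Other methods move the points, and then concavity is lost. For instance, stacking all points at one place gives a critical configuration with zero information. Nalisnick and Smyth (2017) move samples through a neural network, and Baillie et al. (2025) do so for $I_\beta$ with $0<\beta<1$. Dauwels (2005) and Li et al. (2025) move particles to compute channel capacities. The guarantee of Li et al. is convergence to a stationary point. We know of no earlier global guarantee for such a method in a general statistical model.

In a location model, $I$ is the entropy of a convolution up to a constant. Its gradient flow is then a blob method for the heat equation (Carrillo et al., 2019, 2024; see also Deng et al., 2026, and Agazzi et al., 2026, for related particle schemes). A general model has no convolution structure, and its data may be discrete.

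Several ideas used below come from Gaussian models. There, derivatives of the information are expressed by posterior covariances (Guo et al., 2005; Palomar and Verdú, 2006), and Brown's identity (1971) relates the Bayes risk to the Fisher information of the marginal. Proposition 1 is a substitute for these identities in a general regular model. Section 6.4 adapts the argument of Stam (1959). The first counterexample uses the clustering mechanism known for soft particles (Likos et al., 2001).

## 4 Local maxima and gradient ascent

A configuration $\boldsymbol\theta=(\theta_1,\dots,\theta_N)\in\Theta^N$ represents the prior $\pi_{\boldsymbol\theta}=\frac1N\sum_n\delta_{\theta_n}$.

**Definition 1** (Local maximum). A configuration is an *$r$-local maximum* of $I_\beta$ if changing one coordinate of one particle by at most $r$, within $\Theta$, cannot increase $I_\beta(\pi_{\boldsymbol\theta}|k)$. It is a *joint $r$-local maximum* if moving all the particles simultaneously, each by at most $r$, cannot increase it.

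The first notion is the weaker one. Now put $F(\boldsymbol\theta)=I(\pi_{\boldsymbol\theta}|k)\in[0,\log N]$. Then $N\nabla_{\theta_n}F=\nabla g_\pi(\theta_n)$ with $\pi=\pi_{\boldsymbol\theta}$.

**Definition 2** (Noisy gradient ascent). For $0<\tau\le1$ and independent Brownian motions $B_n$, the particles solve
$$d\theta_n=\nabla g_{\pi_t}(\theta_n)\,dt+\sqrt{2\tau}\,dB_n,\qquad\pi_t=\pi_{\boldsymbol\theta(t)},$$
with normal reflection when $\Theta$ is the cube.

Under the assumption below the drift is Lipschitz, so the process is well defined (Tanaka, 1979). Neither $J$ nor $\mathcal I$ appears in its definition.

## 5 Main results

**Assumption 1.** The model is identifiable, $\ell_\theta(y)$ is positive and of class $C^3$ in $\theta$, and $\mathcal I$ is positive definite on $\Theta$. The envelopes
$$\bar\ell=\sup_\theta\ell_\theta,\qquad L=1+\sup_\theta\max_{1\le j\le3}|\nabla^j\log\ell_\theta|$$
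satisfy $\int L^q\bar\ell<\infty$ for every $q$.

This covers regular exponential families and Student location-scale models on compact boxes, and Gaussian observations of a smoothly embedded parameter. No log-concavity is required. In Theorems 1 and 2, $k\ge3$, $N\ge2$, and the constants $C,c>0$ depend only on the model.

**Theorem 1.** *Under Assumption 1, let $\boldsymbol\theta$ be an $r$-local maximum of Shannon's information. Put*
$$\varepsilon=\frac{k^{d/2}}N+\frac1{kr}+\frac{\log N}{k^{1/4}}\ \text{ on the cube},\qquad\varepsilon=\frac{k^{d/2}}N+\frac1{k^{1/4}}\ \text{ on the torus}.$$
*Then, the supremum being over all priors on $\Theta$,*
$$W_1(\pi_{\boldsymbol\theta},J)\le C\varepsilon,\qquad\sup_\nu I(\nu|k)-I(\pi_{\boldsymbol\theta}|k)\le C\varepsilon^{1/9}(\log k)^2 .$$

The second conclusion requires at least of order $k^{d/2}$ particles, because $F\le\log N$ while the supremum is $\frac d2\log k+O(1)$. The condition on $r$ is sharp up to a logarithm: Section 6.5 exhibits local maxima of radius $c/(k\log N)$ with half of their mass at one boundary point.

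**Theorem 2.** *Under Assumption 1, for every initial configuration,*
$$\sup_{t\ge0}\mathbb E\,W_1(\pi_t,\pi_0P_t)\le C\varepsilon',\qquad\varepsilon'=\tau+\Big(\frac{\log N}{\tau\sqrt k}\Big)^{1/2}+\Big(\frac{k^{d/2}}N\Big)^{1/2}.$$
*In particular, $\mathbb E\,W_1(\pi_t,J)\le C(e^{-ct}+\varepsilon')$.*

The rate $c$ does not depend on $k$. With $N\asymp k^{d/2+1/3}$ and $\tau=k^{-1/6}$, the error $\varepsilon'$ is of order $k^{-1/6}\sqrt{\log k}$. The noise then vanishes in the limit, so the limiting diffusion is produced by the information itself.

For the other divergences we use the *circle model* $Y\sim\mathcal N((\cos\theta,\sin\theta),\mathrm{Id})$ and its $d$-fold products. They satisfy Assumption 1, and $J$ is uniform.

**Theorem 3.** *(i) Let $0<\beta<1$, in the circle model. There are $\eta,\delta>0$ with the following property. For every smooth density $\rho$ with $\|\rho/J-1\|_0<\eta$ and every sequence $N_k\ge k^{3/2}$, there are, for large $k$, joint $\delta k^{-1/2}$-local maxima of $I_\beta$ with $N_k$ particles whose priors converge weakly to $\rho$.*

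*(ii) Let $-1<\beta<0$ and $\eta>0$. There are $d$ and $\delta>0$ such that, in the product of $d$ circle models and for large $k$, $I_\beta$ has $\delta k^{-1/2}$-local maxima with $N_k\asymp k^d$ particles and*
$$I_\beta(\pi_{\boldsymbol\theta}|k)\le\eta\,I_\beta(J|k).$$

Thus, among the exponents $|\beta|<1$, only $\beta=0$ ensures in every regular model that local maxima both approach $J$ and asymptotically attain the maximal information. In (ii) we do not claim that the maxima are joint ones.

## 6 Proof of theorem 1

### 6.1 Derivatives of the information at an arbitrary prior

Let $T\sim\pi$ for any prior $\pi$, and let $\mathbb E_j$ denote expectation given $Y_1,\dots,Y_j$. Let $m_j$ minimize $m\mapsto\mathbb E_j|T-m|^2$, and put
$$U_j=T-m_j,\qquad V_j=\mathbb E_j[U_jU_j^\top],\qquad e_j=\mathbb E[\mathcal I(T):V_j].$$
We have $\mathbb E_jU_j=0$, on the torus as well, since otherwise $m_j+\mathbb E_jU_j$ would do better than $m_j$. By Lemma 1, $\mathbb E|U_j|^q\le C_qj^{-q/2}$ uniformly in $\pi$. For a field $A$ of symmetric matrices, define
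$$\mathcal D(A)=\mathbb E\big[A(T):(\mathcal I(T)^{-1}-kV_{k-2})\big],\qquad\Gamma(\pi)=\Big(\frac1k\int\Delta g_\pi\,d\pi\Big)_+ .$$

**Proposition 1.** *For every prior $\pi$, every vector field $\xi$, every $j\ge1$ and $\gamma\in\{\frac12,1\}$,*
$$\Big|\int\xi\cdot\nabla g_\pi\,d\pi-\int(\operatorname{div}\xi+\xi\cdot\nabla\log J)\,d\pi\Big|\le C\big(\|\xi\|_1\Gamma(\pi)+\|\xi\|_{3/2}k^{-1/4}\big),\tag{1}$$
$$|\mathcal D(A)|\le C\big(\|A\|_0\Gamma(\pi)+\|A\|_\gamma k^{-\gamma/2}\big),\qquad-Ck^{-1/2}\le\frac1k\int\Delta g_\pi\,d\pi\le C,\tag{2}$$
$$I(\pi|j+1)-I(\pi|j)=\tfrac12e_j+O(j^{-3/2}),\qquad e_j\le\frac dj+Cj^{-3/2}.\tag{3}$$

The second integral in (1) is the derivative of $-KL(\pi\|J)$ along $\xi$ when $\pi$ is smooth. So the single number $\Gamma(\pi)$ controls the error in the differentiated Clarke–Barron formula.

*Proof.* Fix $j$ and drop it from $m,U,V$. Let $h_\theta(z)$ be the density of one or two further observations, with envelopes $\bar h$ and $L$. Put
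$$\lambda(z)=\log\big(h_T(z)/\mathbb E_jh_T(z)\big).$$

Any random variable $X$ satisfies
$$\big|\log\mathbb Ee^X-\mathbb EX-\tfrac12\operatorname{Var}X\big|\le Ct,\qquad t=\mathbb E[|X|^3(1+e^X)].$$
For small $t$ this is Taylor's formula. Otherwise each of the three terms is $O(t)$, because $\mathbb EX\le\log\mathbb Ee^X\le e+t$.

Apply this to $X=\log(h_{T'}/h_T)$, where only the posterior draw $T'$ is random. Let $\sigma$ and $\sigma'$ be the gradient and Hessian of $\log h_\theta(z)$ at $m$. Expanding at $m$ gives
$$\lambda=\sigma\cdot U+\tfrac12\sigma':(UU^\top-V)-\tfrac12\sigma^\top V\sigma+O\big(L^3(|U|^3+\mathbb E_j|U|^3)\,\bar h/h_T\big).\tag{4}$$

Let $\psi_\theta$ be either $h_\theta$, with $K=\gamma=1$, or $\xi(\theta)\cdot\nabla h_\theta$, with $K=\|\xi\|_{3/2}$ and $\gamma=\frac12$. Then $|\psi_T|\le CKLh_T$ and
$$\psi_T=\psi_m+\nabla\psi_m\cdot U+O(KL^3\bar h|U|^{1+\gamma}).$$
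The first two terms of (4) have zero posterior mean. Hence
$$\mathbb E\int\psi_T\lambda=\mathbb E\int\big(\nabla\psi_m^\top V\sigma-\tfrac12\psi_m\sigma^\top V\sigma\big)+O(Kj^{-1-\gamma/2}).\tag{5}$$
With one further observation and $\psi=h$, this is the first part of (3). The second part follows from Lemma 1(c) applied to $\hat\theta_j$.

Now take $j=k-2$ and $h_\theta(y,y')=\ell_\theta(y)\ell_\theta(y')$. We differentiate $g_\pi=\int\ell_k\log(\ell_k/p_{\mathbf Y})$ and use exchangeability to make the derivatives act on the last two observations. The logarithm is $\lambda$ plus a function of the first $k-2$ observations, and that function contributes zero. Therefore
$$\nabla g_\pi(\theta)=\frac k2\,\mathbb E_\theta\int\nabla h_\theta\,\lambda,$$
$$\nabla^2g_\pi(\theta)=k\mathcal I(\theta)+k\,\mathbb E_\theta\int\nabla^2\ell_\theta(y)\ell_\theta(y')\,\lambda+k(k-1)\,\mathbb E_\theta\int\nabla\ell_\theta(y)\nabla\ell_\theta(y')^\top\lambda .$$

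For the gradient, we use (5) together with the identity
$$\partial_c\mathcal I_{ab}=\int(\partial_{ac}\ell\,s_b+\partial_{bc}\ell\,s_a-\ell\,s_as_bs_c),$$
applied to $h$, whose information is $2\mathcal I$. With $B_\xi=\frac12(\partial_\xi\mathcal I+\mathcal I\,D\xi+D\xi^\top\mathcal I)$ we get
$$\int\xi\cdot\nabla g_\pi\,d\pi=k\,\mathbb E[B_\xi(T):V]+O(\|\xi\|_{3/2}k^{-1/4}).\tag{6}$$

In the Hessian, the middle term is $O(\sqrt k)$ in $L^1(\pi)$ by (4). The last integral annihilates functions of $y$ alone and functions of $y'$ alone. The only main term of (4) that survives is thus $-s_m(y)^\top Vs_m(y')$. Since $\int\nabla\ell_T\,s_m^\top=\mathcal I(T)+O(|U|)$, we obtain for every bounded $\phi$
$$\frac1k\int\phi\,\Delta g_\pi\,d\pi=\mathcal D(\phi\,\mathcal I^2)+O(\|\phi\|_0k^{-1/2}).\tag{7}$$

If $A$ is positive semidefinite, Lemma 1(c) applied to $\hat\theta_{k-2}$ gives $\mathcal D(A)\ge-C\|A\|_\gamma k^{-\gamma/2}$. Taking $A=\mathcal I^2$ and using (7), we get the second part of (2), whose upper bound comes from $V\succeq0$. Applying the same inequality to $C\|A\|_0\mathcal I^2\pm A$ gives the first part. Finally, $B_\xi:\mathcal I^{-1}=\operatorname{div}\xi+\xi\cdot\nabla\log J$, so (1) follows from (6) and from (2) with $A=B_\xi$. ∎

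### 6.2 Local maxima have a small $\Gamma$

From now on $\pi=\pi_{\boldsymbol\theta}$ is an $r$-local maximum and $g=g_\pi$. Let $G(t)$ be the value of $NF$ when coordinate $i$ of particle $n$ is shifted by $t$. By Lemma 2,
$$G'(0)=\partial_ig(\theta_n),\qquad G''(0)=\partial_{ii}g(\theta_n)-\varsigma_{n,i},\qquad\frac1N\sum_{n,i}\varsigma_{n,i}\le\frac{Ck^{1+d/2}}N .$$
For an interior coordinate, $G'(0)=0$ and $G''(0)\le0$. On the torus this gives $\Gamma(\pi)\le Ck^{d/2}/N$.

For a coordinate equal to $0$ or $1$, the inward derivative is $-|G'(0)|$. Making an inward move of size $r'=\min(r,k^{-3/4})$ and using the third-derivative bound of Lemma 2, we find
$$G''(0)\le2|G'(0)|/r'+Cr'k^{3/2}\log N.\tag{8}$$
Let $\chi(\theta)=\sum_i\theta_i(1-\theta_i)$. The sum of $|G'(0)|/N$ over the boundary coordinates equals $-\int\nabla\chi\cdot\nabla g\,d\pi$, which is bounded by (1) and (2). Summing over all coordinates gives $\Gamma(\pi)\le C\varepsilon$ on the cube too.

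### 6.3 Distance to the Jeffreys prior

For $1\le j\le k$, let $\delta_j$ be the Wasserstein distance associated with the metric $\min(1,\sqrt j\,|\theta-\theta'|)$. Let $\phi$ have oscillation at most $1$, Lipschitz constant at most $\sqrt j$, and $\int\phi\,dJ=0$. Then
$$\int\phi\,d\pi=-\int_0^\infty\!\!\int\mathcal LP_t\phi\,d\pi\,dt .$$
The field $\xi=\nabla P_t\phi$ is tangent to the faces, so $\xi\cdot\nabla g=0$ at every particle. By Lemma 3,
$$\|\xi\|_1\le Ce^{-ct}\min(t^{-1},\sqrt j\,t^{-1/2}),\qquad\|\xi\|_{3/2}\le Ce^{-ct}\min(t^{-5/4},\sqrt j\,t^{-3/4}).$$
Integrating (1) in $t$ and using Kantorovich duality, we get
$$\delta_j(\pi,J)\le C\big(\varepsilon\log(2j)+(j/k)^{1/4}\big).\tag{9}$$
The case $j=1$ is the first assertion of the theorem.

### 6.4 Value of the information

By (3), every prior $\nu$ satisfies, for $j\le k$,
$$I(\nu|k)-I(\nu|j)\le\tfrac d2\log(k/j)+Cj^{-1/2}.\tag{10}$$
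In particular $I(\nu|k)\le C\log k$, so we may assume that $\varepsilon\le\frac12$ and that $k$ is large. We first show that $\pi$ nearly attains equality in (10).

Put $n=k-2$ and let $k^{3/4}\le j\le n$. Consider the estimator
$$m_j+\frac1n\sum_{l=j+1}^n\mathcal I(m_j)^{-1}s_{m_j}(Y_l).$$
Expanding the scores at $T$ shows that its error $D$ satisfies
$$nD=jU_j-\mathcal I(T)^{-1}\sum_{l=j+1}^ns_T(Y_l)+O_{L^4}(n/j).$$
The two main terms are orthogonal, also in the metric $\mathcal I(T)$. Lemma 1(c) therefore gives
$$n^2e_n\le j^2e_j+(n-j)d+Ck^{3/4}.$$
By (2) with $A=\mathcal I$, we have $ke_n\ge d-C\varepsilon$. Hence $e_j\ge d/j-C\varepsilon k/j^2$, and summing (3) yields
$$I(\pi|k)-I(\pi|j)\ge\tfrac d2\log(k/j)-C\varepsilon k/j-Cj^{-1/2}.\tag{11}$$

Let $\pi^*$ be a global maximum with $k^{2d+2}$ particles. Any prior can be rounded to such a configuration, on a grid of mesh $k^{-2}$, at $\delta_k$-distance $O(k^{-3/2})$. By Lemma 4,
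$$\sup_\nu I(\nu|k)\le I(\pi^*|k)+Ck^{-3/4}\log k .$$
Moreover, $\pi^*$ satisfies (9) with $\varepsilon$ replaced by $Ck^{-1/4}\log k$.

Choose $j=\lceil\varepsilon^{8/9}k\rceil$, which lies in $[k^{3/4},n]$. Then $\delta_j(\pi,\pi^*)\le C(\varepsilon\log^2k+\varepsilon^{2/9})$. Lemma 4 gives
$$I(\pi^*|j)-I(\pi|j)\le C\varepsilon^{1/9}\log^2k .$$
Combining this with (10) for $\pi^*$ and (11) for $\pi$ completes the proof of Theorem 1. ∎

### 6.5 The radius condition cannot be removed

Take $Y\sim\mathcal N(\theta,1)$ on $[0,1]$ and $N=2k$. Fix half of the particles at $0$ and maximize $F$ over the others. Since $g'$ vanishes at the interior particles, (6) with $\xi=\theta-1$ and $\xi=\theta$ shows that
$$-\pi(\{0\})g'(0)=k\,\mathbb EV+o(1),\qquad\pi(\{1\})g'(1)=k\,\mathbb EV+o(1),$$
and both quantities are bounded. Let $\phi(\theta)$ be the fraction of the particles at $\theta$ that are free. The argument of Section 6.2, applied to the free particles, gives $\int\phi\,g''d\pi\le o(k)$. By (7), $k\,\mathbb EV\ge\frac12-o(1)$, so $g'(0)\le-\frac13$ for large $k$. As $|G''|\le Ck\log N$ by Lemma 2, the configuration is an $r$-local maximum for $r=c/(k\log N)$.

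## 7 Proof of theorem 2

We may assume that $\varepsilon'\le1$, so that $N\ge k^{d/2}$. Note also that $\varepsilon'\ge ck^{-1/6}$. Let $K_t$ be the total boundary local time of the particles divided by $N$, with $K_t=0$ on the torus.

Apply Itô's formula to $\int\chi\,d\pi_t$. The inward derivative of $\chi$ equals $1$ on every face, and the drift is bounded by (1) and (2). Therefore $\mathbb E(K_{t+1}-K_t)\le C$.

Next apply Itô's formula to $F$. By Lemma 2, up to a martingale,
$$dF\ge\tau\Big(\int\Delta g_{\pi_t}\,d\pi_t-\frac{Ck^{1+d/2}}N\Big)dt-C\sqrt k\,\log N\,dK_t,$$
where we dropped the nonnegative term $\int|\nabla g_{\pi_t}|^2d\pi_t\,dt$. Since $0\le F\le\log N$, this inequality and the lower bound in (2) give, for all $t$,
$$\int_t^{t+1}\mathbb E\,\Gamma(\pi_u)\,du\le C\Big(\frac{\log N}{\tau\sqrt k}+\frac{k^{d/2}}N\Big)\le C\varepsilon'^2.\tag{12}$$

Let $\phi$ be $1$-Lipschitz with $\int\phi\,dJ=0$, and apply Itô's formula to $u\mapsto\int P_{t-u}\phi\,d\pi_u$. The reflection terms vanish. By (1) and Lemma 3,
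$$\Big|\int\phi\,d(\pi_t-\pi_0P_t)\Big|\le|M(\phi)|+C\int_0^te^{-c(t-u)}\Big(\frac{\Gamma(\pi_u)+\tau}{(t-u)^{1/2}}+\frac{k^{-1/4}}{(t-u)^{3/4}}\Big)du,$$
where $M(\phi)$ is a stochastic integral with quadratic variation at most $C/N$.

The last integral does not depend on $\phi$, and its expectation is at most $C\varepsilon'$. Indeed, we use $\Gamma\le C$ when $t-u\le\varepsilon'^2$, and (12) elsewhere.

The admissible functions $\phi$ have a uniform $\zeta$-net of cardinality at most $\exp(C\zeta^{-d})$ (Kolmogorov and Tikhomirov, 1959). The variables $M(\phi)$ are sub-Gaussian, so
$$\mathbb E\,W_1(\pi_t,\pi_0P_t)\le C\big(\varepsilon'+\zeta+(\zeta^dN)^{-1/2}\big).$$
We take $\zeta=N^{-1/(d+2)}\le k^{-1/6}$. Finally, $W_1(\pi_0P_t,J)\le Ce^{-ct}$ by Lemma 3. ∎

## 8 Proof of theorem 3

### 8.1 Reduction to Gaussian kernels

We use the coordinate $x=\sqrt k\,\theta$ and rescale the prior into a measure $\nu$ of mean density one. Write each planar sample mean in polar coordinates. By sufficiency, $1-\beta I_\beta$ is a fixed positive multiple of
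$$\mathcal E(\nu)=\mathbb E_R\int p^\beta q\,dy,\qquad p=\kappa*\nu,\quad q=\tilde\kappa*\nu,\quad\tilde\kappa=\kappa^{1-\beta}.$$
Here $\kappa(x)=\prod_i\exp\{kR_i(\cos(x_i/\sqrt k)-1)\}$, and the radii $R_i$ are independent with density proportional to $Re^{-k(R-1)^2/2}$. We denote by $\mathcal E^\circ$ the same expression with $\kappa(x)=e^{-|x|^2/2}$.

All the measures below give to every ball of some fixed radius a mass that is bounded above and below. If all $R_i$ lie in $[\frac12,2]$, then $p$ and $q$ are bounded above and below. In that case the kernels and their first three derivatives are $O(e^{-|x|})$, and they differ from their Gaussian counterparts by $O((\max_i|R_i-1|+1/k)e^{-|x|})$. For the other values of $R$ we have $p\ge ce^{-C\sum R_i}$, so they contribute $O(e^{-ck})$ to $\mathcal E$ and its derivatives.

Consequently, each derivative of $\mathcal E$ of order at most three, in the positions and masses of atoms, decays exponentially in the distances between the atoms involved. It differs from the corresponding derivative of $\mathcal E^\circ$ by $O(k^{-1/2})$ times such an exponential.

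### 8.2 The case $0<\beta<1$

Here $d=1$ and we minimize $\mathcal E$. By rotation invariance, its second derivative along a displacement $u$ of the particles is
$$-\frac12\iint H(x,x')(u-u')^2\,d\nu\,d\nu,\tag{13}$$
where, with $\kappa'_x=\kappa'(y-x)$,
$$H(x,x')=\mathbb E_R\int\big[\beta p^{\beta-1}(\kappa_x'\tilde\kappa_{x'}'+\tilde\kappa_x'\kappa_{x'}')-\beta(1-\beta)qp^{\beta-2}\kappa'_x\kappa'_{x'}\big]dy .$$
Let $H_j$ be the value of $H(0,ja)$ for the Gaussian kernels and the lattice $\nu=a\sum_j\delta_{ja}$. Put $\hat H(t)=\sum_jH_je^{ijt}$. We call the spacing $a$ *stable* if, for some $c>0$ and all $t$,
$$\hat H(0)<0,\qquad\hat H(t)-\hat H(0)\ge c(1-\cos t).$$
Stable spacings exist by Lemma 5. They form an open set, since $\sum_j(1+j^2)|H_j(a)-H_j(a')|\to0$ as $a'\to a$.

*Local convexity.* Let $a$ be stable. Group the particles into $n$ clusters, ordered around the circle, with masses within $\eta_0$ of $a$. Let $\mathcal K$ be the convex set of configurations in which every cluster has diameter at most $\eta_0$ and the gaps between successive cluster means are within $\eta_0$ of $a$. For a displacement with cluster means $\bar u_j$ and cluster variances $t_j$, put
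$$Q(u)=\sum_j(\bar u_{j+1}-\bar u_j)^2+\sum_jt_j .$$
Replace $H$ by $H_{j-j'}$ and the masses by $a$ in (13). By Section 8.1, the error on $\mathcal K$ is at most $(C\eta_0+o(1))Q(u)$. The resulting form is
$$-\frac{a^2}2\sum_{j,j'}H_{j-j'}\big[(\bar u_j-\bar u_{j'})^2+t_j+t_{j'}\big],$$
which is at least $cQ(u)$ by stability and Parseval's identity. So, for small $\eta_0$ and large $k$, the Hessian of $\mathcal E$ is at least $cQ$ throughout $\mathcal K$.

*A profile at constant pressure.* The Gaussian lattice of spacing $A$ and atom mass $M$ has energy $M^{1+\beta}e(A)$ per atom, where $e$ is analytic. The function $\Pi(A)=A^{1+\beta}e'(A)$ is not constant. Otherwise $e=c_0+c_1A^{-\beta}$, and Poisson summation as $A\to0$ would force $c_0=0$. This contradicts $e(A)\ge\int\kappa^\beta\tilde\kappa>0$ as $A\to\infty$. We may therefore choose a stable $a$ with $\Pi(a)\Pi'(a)\ne0$.

For $\eta$ small, define smooth functions $A(\theta)$ and $M(\theta)$, within $\eta_0/2$ of $a$, by
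$$(\rho/J)^{1+\beta}\,\Pi(A)=\Pi(a),\qquad M=A\rho/J .$$
Then $M^{1+\beta}e'(A)$ does not depend on $\theta$.

Take $n=\lfloor\sqrt k\int d\theta/A\rfloor$ points $\vartheta_j$ that are equally spaced for the measure $d\theta/A$. Put an atom at each $x_j=\sqrt k\,\vartheta_j$, with mass $M_j$ proportional to $M(\vartheta_j)$ and total mass $2\pi\sqrt k$. Since $N\ge k^{3/2}$, rounding to whole numbers of particles changes each mass by $O(1/k)$. For some $A_j=A(\vartheta_j)+O(k^{-1/2})$ we have
$$x_{j+i}-x_j=iA_j+\frac{i^2AA'}{2\sqrt k}+O\Big(\frac{|i|^3}k\Big),\qquad M_{j+i}=M_j+\frac{iAM'}{\sqrt k}+O\Big(\frac{1+i^2}k\Big).$$

The force $\partial_{x_j}\mathcal E$ vanishes on a uniform lattice by symmetry, up to an exponentially small error from closing the circle. Differentiating the Gaussian energy per atom gives
$$\partial_A^2(M^{1+\beta}e)=-\frac12\sum_ii^2\,\partial_{x_0}\partial_{x_i}\mathcal E^\circ,\qquad\partial_A\partial_M(M^{1+\beta}e)=-\sum_ii\,\partial_{x_0}\partial_{M_i}\mathcal E^\circ .$$
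Taylor's formula and Section 8.1 then yield
$$\partial_{x_j}\mathcal E=-\frac A{\sqrt k}\,\frac{d}{d\theta}\big[M^{1+\beta}e'(A)\big]+O(1/k)=O(1/k).$$

*Conclusion.* The forces sum to zero and $n\asymp\sqrt k$. Summation by parts gives
$$\Big|\sum_j\bar u_j\,\partial_{x_j}\mathcal E\Big|\le Ck^{-1/4}Q(u)^{1/2}.$$
Consider the displacements that keep the atoms unsplit and fix $x_0$. By local convexity, $\mathcal E$ has a critical point among them with $Q(u)\le Ck^{-1/2}$. The gaps change by $o(1)$ and the positions by $O(1)$, so the priors still converge to $\rho$.

All particles of one atom feel the same force. This point is therefore critical for all particle displacements, and it minimizes $\mathcal E$ on $\mathcal K$. Since $\mathcal K$ contains every displacement of size at most $\eta_0/8$, part (i) follows. ∎

### 8.3 The case $-1<\beta<0$

Put $b=-\beta$. We now maximize $\mathcal E$. Let $G$ and $\tilde G$ be the centered Gaussian densities of variances $1$ and $1/(1+b)$ in each coordinate. For a periodic measure $\nu$, put $p=G*\nu$ and $q=\tilde G*\nu$. The normalized energy is the average of $qp^{-b}$, and it equals $1$ for the Lebesgue measure. Its first variation is
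$$g=\tilde G*p^{-b}-b\,G*(qp^{-1-b}).$$
We construct a periodic $\nu$ of small energy such that $\partial_{ii}g<0$ at every atom, for every $i$.

Choose an even $m$ with $c_*=1/(m-1)<b$, and a large $\omega$. To each point of $(\pi/\omega)\mathbb Z^m$ attach the signs $(\cos\omega y_i)_i$. Let $\Lambda_0$ be the set where all signs agree and $\Lambda_1$ the set where they sum to zero. Let $\nu_u$ be uniform on $\Lambda_u$ with mean density one. The function
$$\Psi(y)=\binom m2^{-1}\sum_{i<j}\cos\omega y_i\cos\omega y_j$$
equals $h_0=1$ on $\Lambda_0$, where $\partial_{ii}\Psi<0$. It equals $h_1=-c_*$ on $\Lambda_1$, where $\partial_{ii}\Psi>0$. The average of $\Psi^2$ is $1/K$, with $K=2m(m-1)$.

The Fourier series of $\nu_u$ is $1+Kh_u\Psi$ plus modes of squared frequency at least $4\omega^2$. Put $\epsilon=e^{-\omega^2}$, $\tilde\epsilon=e^{-\omega^2/(1+b)}$ and $\zeta=K\epsilon\tilde\epsilon$, so that $\epsilon^2=o(\zeta)$ as $\omega\to\infty$. Then
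$$p_u=G*\nu_u=1+\epsilon Kh_u\Psi+O(\epsilon^2),\qquad q_u=\tilde G*\nu_u=1+\tilde\epsilon Kh_u\Psi+O(\tilde\epsilon^2).$$
It follows, in the $C^2$ norm of the variable $\omega y$, that
$$\mathsf A:=\tilde G*p_0^{-b}=1-b\zeta\Psi+o(\zeta),\qquad\mathsf B_u:=G*(q_up_0^{-1-b})=1+\zeta h_u(\Psi-1-b)+o(\zeta).$$

Fix $\lambda$ with $c_*(1+c_*)<\lambda<b(1+c_*)$, and then fix $\omega$ large. In dimension $d=mn$, set
$$\nu=\nu_0^{\otimes n}+w\,\nu_1^{\otimes n},$$
with $w$ rational and $w\asymp e^{-\lambda n\zeta}$. Thus $p=p_0^{\otimes n}(1+Z)$, where $Z=w\prod(p_1/p_0)$.

At an atom, $\partial_{ii}g$ is a sum of three integrals, one from $\tilde G*p^{-b}$ and one from each component of $q$. They are bounded by constants, independent of $n$, times $\mathsf A^n$, $\mathsf B_0^n$ and $w\mathsf B_1^n$. The logarithms of these three quantities, divided by $n\zeta$, are as follows, up to errors that are small with $1/\omega$ and $1/n$.

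| Atom | $\mathsf A^n$ | $\mathsf B_0^n$ | $w\mathsf B_1^n$ |
|---|---|---|---|
| in $\Lambda_0^n$ | $-b$ | $-b$ | $bc_*-\lambda$ |
| in $\Lambda_1^n$ | $bc_*$ | $-(1+b+c_*)$ | $c_*(1+b+c_*)-\lambda$ |

The third term dominates on $\Lambda_0^n$, and the first dominates on $\Lambda_1^n$.

In each dominant integral, $Z$ is negligible. Indeed, normalize the product weight, which is $G_xq_1p_0^{-1-b}$ or $\tilde G_xp_0^{-b}$ in each block. In both cases $\Psi$ has mean $-c_*\tilde\epsilon+o(\tilde\epsilon)$. So $\log(p_1/p_0)$ has mean $c_*(1+c_*)\zeta+o(\zeta)$, which is less than $\lambda\zeta$. By the law of large numbers, $Z\to0$ in probability as $n\to\infty$. Dominated convergence gives
$$\partial_{ii}g\sim-bw\,\mathsf B_1^{n-1}\partial_{ii}\mathsf B_1<0\ \text{ on }\Lambda_0^n,\qquad\partial_{ii}g\sim\mathsf A^{n-1}\partial_{ii}\mathsf A<0\ \text{ on }\Lambda_1^n .$$
The energy is at most $\mathsf A(\Lambda_0)^n+w\mathsf A(\Lambda_1)^n$, which tends to zero because $\lambda>bc_*$. Fix $n$ so large that these signs hold and the energy of $\nu/(1+w)$ is below $\eta/2$.

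Finally, place this pattern on the torus, with a period that divides $2\pi\sqrt k$ and tends to $2\pi/\omega$. Its masses are rational multiples of one another, so it can be realized with $N_k\asymp k^d$ particles. Consider the energy as a function of one coordinate of one particle, divided by the mass of that particle. Its first derivative vanishes by reflection symmetry. By Section 8.1, its second derivative is a fixed positive multiple of $\partial_{ii}g$, up to an error $o(1)+O(k^{d/2}/N_k)$, and its third derivative is bounded. The configuration is thus a $\delta k^{-1/2}$-local maximum for some $\delta>0$. Since $I_\beta(J|k)\to\infty$, the ratio $I_\beta(\pi_{\boldsymbol\theta}|k)/I_\beta(J|k)$ tends to the normalized energy. ∎

## 9 Technical lemmas

Lemmas 1 to 4 are stated under Assumption 1.

**Lemma 1.** *(a) There are estimators $\hat\theta_j$ such that, for every $q$ and uniformly in $\theta$,*
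$$j(\hat\theta_j-\theta)=\sum_{l\le j}\mathcal I(\theta)^{-1}s_\theta(Y_l)+O_{L^q(\mathbb P_\theta)}(1).$$

*(b) For every prior, $\mathbb E|U_j|^q\le C_qj^{-q/2}$.*

*(c) Let $D$ represent $T-\tilde\theta$, where $\tilde\theta$ is an estimator based on $j$ observations and $\mathbb E|D|^4\le Cj^{-2}$. For every positive semidefinite field $A$,*
$$\mathbb E[A(T):V_j]\le\mathbb E[D^\top A(T)D]+C\|A\|_\gamma j^{-1-\gamma/2}.$$
*When $D=U_j$, the two expectations agree up to this error.*

*Proof.* The map $\theta\mapsto\mathbb E_\theta s_{\theta_0}$ is bi-Lipschitz near $\theta_0$, and any two distinct parameters are separated by an indicator function. By compactness, finitely many such statistics have a mean that is a bi-Lipschitz function of $\theta$. The corresponding minimum-distance estimator $\bar\theta$ has error $O_{L^q}(j^{-1/2})$. One scoring step,
$$\hat\theta_j=\bar\theta+\frac1j\sum_{l\le j}\mathcal I(\bar\theta)^{-1}s_{\bar\theta}(Y_l),$$
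gives (a) by Taylor's formula. Part (b) follows from $|m_j-\bar\theta|\le2(\mathbb E_j|T-\bar\theta|^2)^{1/2}$.

For (c), we may replace $A(T)$ by $A(m_j)$ on both sides, at the stated cost. The inequality then holds with $U_j+(m_j-\tilde\theta)$ in place of $D$, because $\mathbb E_jU_j=0$. These two vectors coincide on the cube. On the torus they coincide unless $|D|+|U_j|\ge\pi$, and this event contributes $O(\|A\|_0j^{-2})$. ∎

**Lemma 2.** *Let $\partial$ denote the derivative in coordinate $i$ of particle $n$. Then $|N\partial^jF|\le Ck^{j/2}\log N$ for $j=1,2,3$. Moreover, $N\partial^2F=\partial_{ii}g_\pi(\theta_n)-\varsigma_{n,i}$, where $\varsigma_{n,i}\ge0$ and $\sum_{n,i}\varsigma_{n,i}\le Ck^{1+d/2}$.*

*Proof.* Put $S=\nabla\log\ell_k$ and $w_n=\ell_k(\cdot|\theta_n)/(Np_{\mathbf Y})$. Then
$$N\partial F=\int\partial\ell_k\,\log(Nw_n),\qquad\partial\log w_n=S_i(1-w_n).$$
Differentiating once more gives $\varsigma_{n,i}=\int\ell_kS_i^2w_n$.

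We have $\log(Nw_n)\le\log N$ and $\mathbb P_{\theta_n}(\log(Nw_n)<-t)\le e^{-t}$, so this logarithm has $L^2$ norm $O(\log N)$. Also, $\partial^j\ell_k/\ell_k$ has $L^q$ norm $O(k^{j/2})$. The derivative bounds follow from Hölder's inequality.

Since $\sum_nw_n=1$, we have $\sum\varsigma_{n,i}\le\int\sup_\theta h$, where $h=\ell_k(k+|S|^2)$. Morrey's inequality for $h^{1/(d+1)}$ on a cube of side $k^{-1/2}$ gives
$$\sup_\theta h\le Ck^{d/2}\int_\Theta h\,\big(1+k^{-1/2}|\nabla\log h|\big)^{d+1}d\theta .$$
Here $k^{-1/2}|\nabla\log h|\le k^{-1/2}|S|+Ck^{-1}\sum_lL(y_l)$, which has bounded moments under $\mathbb P_\theta$. Integrating in $\mathbf y$ concludes the proof. ∎

**Lemma 3.** *Let $\phi$ be Lipschitz with $\int\phi\,dJ=0$. For $t>0$, the function $P_t\phi$ has zero normal derivative on the faces, and*
$$\|P_t\phi\|_b\le Ct^{-(b-a)/2}e^{-ct}\|\phi\|_a,\qquad a\in\{0,1\},\quad b\in\{1,2,\tfrac52\}.$$

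*Proof.* Even reflection identifies the Neumann heat semigroup of the cube with the heat semigroup of a torus, and it preserves $\|\cdot\|_0$ and $\|\cdot\|_1$. So $e^{t\Delta}$ satisfies these bounds for $t\le1$.

Since $\nabla\log J$ is of class $C^1$, the equation
$$P_t\phi=e^{t\Delta}\phi+\int_0^te^{(t-u)\Delta}(\nabla\log J\cdot\nabla P_u\phi)\,du$$
can be solved by iteration for small times in the norm $\sup_tt^{1/2}\|P_t\phi\|_{a+1}$. This proves the cases $b=a+1$. Inserting the case $(a,b)=(1,2)$ into the equation gives $(1,1)$ and $(1,\frac52)$. The remaining cases follow by composition.

For large $t$, the Poincaré inequality for $J$ gives exponential decay in $L^2$. Interpolation with the Lipschitz bound gives uniform decay, and the short-time bounds then give decay in the stronger norms. ∎

**Lemma 4.** *For $j\ge2$ and any two priors, $|I(\pi|j)-I(\pi'|j)|\le C\,\delta_j(\pi,\pi')^{1/2}\log j$.*

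*Proof.* Write $\delta=\delta_j(\pi,\pi')$ and couple $T$ and $T'$ optimally. Partition $\Theta$ with a randomly shifted grid of mesh $h\asymp\delta^{1/3}j^{-1/2}$. For some shift, the cells $[T]$ and $[T']$ differ with probability at most $C\delta^{2/3}$.

We have $KL(\mathbb P_{\mathbf Y|\theta}\|\mathbb P_{\mathbf Y|\theta'})\le Cj|\theta-\theta'|^2$. Hence replacing $T$ by $[T]$ loses at most $Cjh^2$ of information. By Pinsker's inequality, the laws of $([T],\mathbf Y)$ and $([T'],\mathbf Y')$ are also at total variation distance $t\le C\delta^{2/3}$.

These two laws share a component of mass $1-t$, and conditioning on a binary variable changes a mutual information by at most the entropy of that variable. So the two informations differ by at most $Ct\log(2/(ht))$, in the manner of Alicki and Fannes (2004). The total error is $O(\delta^{2/3}\log(2j/\delta))$, which suffices. ∎

**Lemma 5.** *For every $\beta\in(0,1)$ there is a stable spacing.*

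*Proof.* Put $v=1/(1-\beta)$ and $\omega=2\pi/a$. The numerical bounds below come from evaluating explicit Gaussian series.

*Case $\beta\le\frac12$.* Take $\omega^2=4/\beta$, so that $\omega^2\ge8$, $v\omega^2\ge16$ and $1<v\le2$. Normalize $p$ and $q$ to have mean one. Then $|p-1|\le0.0367$ and $|q-1|\le0.0007$. The weights $w_1=p^{\beta-1}$ and $w_2=qp^{\beta-2}$ therefore satisfy $|w_1-1|\le0.04/v$ and $|w_2-1|\le0.08$.

By Poisson summation, $\hat H(az)$ is a positive multiple of the average over one period
$$h(z)=\big\langle2v\,w_1\operatorname{Re}(\mathsf a\bar{\mathsf b})-w_2|\mathsf a|^2\big\rangle .$$
Here $\mathsf a$ and $\mathsf b$ have Fourier coefficients $\mathsf a_n=\xi e^{-\xi^2/2}$ and $\mathsf b_n=\xi e^{-v\xi^2/2}$, at $\xi=z+n\omega$. The function $h$ is even and $\omega$-periodic. With $x=2z/\omega$ and $c_n=2ve^{-v(x+2n)^2/2}-1$,
$$\Big|h(z)-\sum_nc_n\mathsf a_n^2\Big|\le0.16\sum_n\mathsf a_n^2.\tag{14}$$
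At $z=0$ we have $\mathsf a_0=0$ and $c_n<-0.7$ for $n\ne0$. Hence $h(0)<0$.

For $0\le z\le\frac18$, the $L^2$ norms of $\mathsf a,\partial_z\mathsf a,\partial_z^2\mathsf a$ are at most $0.17,\ 1.03,\ 0.58$. Those of $\mathsf b,\partial_z\mathsf b,\partial_z^2\mathsf b$ are at most $0.13,\ 1.01,\ 0.76$. Moreover, the inner product of $\partial_z\mathsf a$ and $\partial_z\mathsf b$ is at least $0.92$. Consequently
$$\tfrac12h''\ge v\big[2(0.92-0.04\cdot1.03\cdot1.01)-1.04(0.58\cdot0.13+0.17\cdot0.76)\big]-1.08(1.03^2+0.17\cdot0.58)>0.29 .$$

It remains to show that $h>0$ on $[\frac18,\frac\omega2]$. The ratios $r_n=\mathsf a_n^2/\mathsf a_0^2$ are log-convex in $z$, so they can be bounded at the endpoints of any interval.

- On $[\frac18,\frac\omega4]$ we have $\sum_{n\ne0}r_n\le0.42$ and $c_0\ge0.76$. By (14), $h/\mathsf a_0^2\ge0.6-1.16\cdot0.42>0$.
- On $[\frac\omega4,\frac\omega2]$ we have $r_{-1}\le1$, and the other ratios with $n\ne0$ sum to less than $0.001$. Also $c_0\ge0.21$. With $u=1-x\le\frac12$, we get $c_0+c_{-1}=4ve^{-v(1+u^2)/2}\cosh(vu)-2>0.35$. By (14), $h/\mathsf a_0^2\ge\min(0.05,0.03)-0.002>0$.

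*Case $\beta\ge\frac12$.* Take $a=2\sqrt v$. By homogeneity we may use unit masses. Then $q\le1.272$ and $e^{-v/2}\le p\le1.0367$, so that $0.98\le p^{-1/v}\le1.65$. We have $H_j=\beta(1-\beta)(2X_j+Z_j)$, where
$$X_j=\int_0^\infty p^{-1/v}d_j\,dy,\qquad Z_j=\int qp^{-1-1/v}\,y(ja-y)\,\kappa(y)\kappa(y-ja)\,dy,$$
$$d_j(y)=y\kappa(y)\big[\psi(ja+y)-\psi(ja-y)\big],\qquad\psi(x)=xe^{-x^2/2v}.$$

With $s=v/(1+v)\in[\frac23,1)$, a Gaussian integration gives
$$\int_0^\infty d_j=\sqrt{2\pi}\,s^{3/2}(1-4j^2s)e^{-2j^2s}.$$
This is negative for all $j\ge1$, and at most $-0.599$ for $j=1$. Since $\psi$ decreases beyond $\sqrt v$, we have $d_j\le0$ for $y\le(2j-1)\sqrt v$, and
$$\int_0^\infty(d_j)_+\le3\sqrt v\,e^{-9/2-(2j-1)^2v/2}+\frac{e^{-2j^2v}}{ja}.$$
From $X_j\le0.98\int d_j+0.67\int(d_j)_+$ we obtain $2X_1\le-1.14$ and $\sum_{j\ge2}j^2(2X_j)_+<0.001$.

To bound $Z_1$, put $z=y-\sqrt v$. We use $p\ge2e^{-(v+z^2)/2}\cosh(\sqrt v z)$ and $v-z^2\le ve^{-z^2/v}$, and then the Cauchy–Schwarz inequality:
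$$Z_1\le0.636\cdot2^{-1/v}ve^{-(v-1)/2}\int\frac{e^{-z^2/2}\,dz}{\cosh(\sqrt vz)}\le1.2\cdot2^{-1/v}v^{3/4}e^{-(v-1)/2}<0.9 .$$
For $j\ge2$ we have $Z_j\le1.272\sqrt\pi\,j^2v\,e^{(v+1)/2-j^2v}$, so that $\sum_{j\ge2}j^2(Z_j)_+\le0.11$.

Thus $-H_1>\sum_{j\ge2}j^2(H_j)_+$. Since $1-\cos jt\le j^2(1-\cos t)$, the second stability inequality follows.

For the first one, note that
$$\hat H(0)=\beta(1-\beta)\int_0^ap^\beta q\,\Big[2v\,\frac{p'q'}{pq}-\Big(\frac{p'}p\Big)^2\Big]dy .$$
By Jacobi's triple product, the function $\sum_n\varrho^{n^2}e^{in\omega y}$ has logarithmic derivative
$$-2\omega\sin(\omega y)\sum_{n\ge1}\frac{\varrho^{2n-1}}{1+2\varrho^{2n-1}\cos\omega y+\varrho^{4n-2}} .$$
The last sum is smallest at $y=0$. As $-p''(0)/p(0)>0.7$, this gives $|p'/p|\ge0.7\,|\sin\omega y|/\omega$. For $q$ we have $\varrho=e^{-\pi^2/2}$, which gives $2v|q'/q|\le0.3\,|\sin\omega y|/\omega$. Hence $\hat H(0)<0$. ∎

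## 10 Conclusion and perspectives

Power divergences that select the same prior among fixed smooth priors behave differently under local optimization. For Shannon's information in a regular model on a cube or a torus, with enough particles and a radius larger than the boundary scale $1/k$, local optimality already forces the Jeffreys prior. Weakly noisy gradient ascent reaches it at a rate that does not deteriorate with the sample size. Every other exponent in $(-1,1)$ admits misleading local maxima in some regular model. On this criterion, replacing the Kullback–Leibler divergence by another power divergence is a disadvantage.

Several questions remain open. Our guarantees concern particles and, for the dynamics, exact gradients in continuous time. They do not cover neural parameterizations, Monte Carlo gradients or non-compact parameter spaces, and we do not expect the exponents to be optimal. For $0<\beta<1$, we do not know how far from the Jeffreys prior the limits of local maxima can lie. For $-1<\beta<0$, we do not know whether joint local maxima, or local maxima in low dimension, can be misleading on the torus.
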